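# Sweeping Diffusion Models for Structured Node Classification beyond Hyperfinite Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks which label dependencies a diffusion model with a shallow graph neural network (GNN) can express. General guarantees for local inference assume that correlations decay, or that the graph can be cut cheaply into small pieces. We show that neither is necessary when different nodes are denoised at different times. Our result concerns *cubical* graphs: bounded-degree graphs of large girth that embed in a hypercube isometrically up to a large scale. They include explicit regular graphs that admit no such cutting. Suppose that a fixed positive fraction of the labels is known at random. Then one random masking schedule, chosen independently of the label distribution, approximates the posterior of **every** pairwise conditional random field to arbitrarily small expected KL divergence per node. The depth and the number of steps do not depend on the size of the graph. The denoiser is belief propagation, with posterior edge marginals supplied as input features. We also prove two converses for regular graphs of large degree and girth with a small fraction of known labels. Any forward process that treats all nodes alike has linear excess variational loss on some random field. On expanders, one random field defeats every node-wise forward process, for any number of steps.

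## 1 Introduction

Structured node classification is the problem of predicting the unknown labels of a partially labeled graph jointly. Its classical model is the conditional random field (CRF) [3]. Jang et al. [1] proposed instead a diffusion probabilistic model (DPM) with a GNN denoiser, called DPM-SNC. They observed that additional diffusion steps give gains that additional layers do not. Their theory concerns graph isomorphism, and they left open the characterization of the label dependencies that such models can learn.

A basic form of this question is whether a DPM of constant depth can express every CRF on a graph. The difficulty is a first-order transition during denoising [11]. At some noise level the whole noisy labeling determines a label, while no bounded neighborhood does. This causes little loss on *hyperfinite* graph families, where deleting an arbitrarily small fraction of the edges leaves pieces of bounded size. Indeed, El Alaoui and Montanari [10] proved that local inference with revealed labels is asymptotically optimal on amenable graphs, and that it can fail on random regular graphs. This suggests that local geometry decides the question.

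**Contribution.** We show that local geometry does not decide it once the noise schedule may depend on the node. Our schedule, the *sweep*, reveals labels in the order of a random height function. Information reaches the two ends of an edge with an independent random time shift, so it is rarely paid for twice. The required height function exists on cubical graphs. A regular cubical graph and a regular expander of large girth have identical neighborhoods, yet we obtain opposite answers on them.

Our results are as follows:

- On bounded-degree cubical graphs with a positive fraction of random known labels, the sweep fits every pairwise CRF with constant depth and constantly many steps, given posterior edge marginals (Theorem 1). Low temperatures and hard constraints are allowed.
- On the same graphs, the Bethe entropy formula is asymptotically exact for every such posterior, on average over the label rate (Theorem 2).
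- For large degree, large girth and a small label rate, node-independent noise fails on every regular graph. This includes the Gaussian process of DPM-SNC. On expanders, node-dependent noise fails as well (Theorem 3).

## 2 Related Work

**Structured prediction with GNNs.** The expressive power of GNNs is usually measured by the Weisfeiler–Lehman test [6], as it is in [1]. GMNN [4] and SPN [5] combine GNNs with CRFs. SPN builds a joint model from predicted node and edge marginals. Theorem 1 gives a setting in which these marginals provably suffice.

**Local diffusion models.** Existing guarantees assume decaying dependence [7, 8, 9] or an accurate variational approximation [13]. The limits of masked diffusion with a bounded window are studied in [12]. Masking [14], coordinate-dependent schedules [15] and sampling guided by belief propagation [19] are established techniques. The closest result without a mixing assumption is [10], which requires amenability. To our knowledge, no earlier guarantee covers all CRFs on a non-hyperfinite family.

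**Spatial coupling.** A moving front can remove the gap between local and global inference. This is known as threshold saturation [16], and it has been applied to constraint satisfaction [17] and compression [18]. Those works design particular coupled random ensembles. Here the graph and the law of the schedule are fixed first, and the potentials are arbitrary.

**Entropy formulas.** Entropy formulas based on random orders are known under mixing conditions [20, 21]. On random factor graphs, conditioning on a few variables yields Bethe states [22]. We use the pinning argument of [10, 23]. Our additivity lemma resembles the uniform model-mixing of [24], and our edge identity is a form of the conservation of directed information [25]. The graphs and their walls come from Arzhantseva, Guentner and Špakula [26].

## 3 Diffusion Probabilistic Models of Bounded Depth

### 3.1 Structured node classification

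Let $G=(V,E)$ have $n$ nodes, maximum degree at most $d$ and no isolated nodes. Let $B(v,L)$ be the ball of radius $L$ around $v$. A CRF is a distribution on $[q]^V$ of the form
$$\mu(y)\propto\prod_{v\in V}\psi_v(y_v)\prod_{uv\in E}\psi_{uv}(y_u,y_v),$$
with arbitrary nonnegative potentials. Node attributes are absorbed into the potentials.

We draw $y\sim\mu$. Each node independently joins the known set $\Lambda$ with probability $p$. The target is the posterior $\pi=\mu(\cdot\mid y_\Lambda)$, which is again a CRF. Logarithms have base two, and $b=\log q$.

### 3.2 Node-wise diffusion and excess loss

A *node-wise forward process* runs a Markov chain $y_v=y_v^{(0)},\dots,y_v^{(T)}$ independently at each node. By appending a step, we may take $y^{(T)}$ to be constant. The process is *node-independent* if all nodes use the same kernels. Gaussian diffusion [1, 2] and standard masked diffusion [14] are node-independent.

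A reverse process has *depth $L$* if
$$p_\theta(y^{(t-1)}\mid y^{(t)})=\prod_v p_{\theta,v,t}\big(y_v^{(t-1)}\mid y^{(t)}_{B(v,L)}\big).$$
These kernels may depend arbitrarily on $G$, $\mu$ and the known labels. This accounts for transductive training, and for any encoder that is run once before sampling. Only access to the *noisy labels* is local.

With $\mathcal L_{\rm VLB}(y)$ the usual variational lower bound on $\log p_\theta(y)$, the *excess loss* is
$$\mathcal E=-\mathbb E_{y\sim\pi}\mathcal L_{\rm VLB}(y)-H(\pi)\ \ge\ \mathrm{KL}(\pi\,\|\,p_\theta).$$

## 4 Sweeping a Partially Labeled Graph

**Cubical graphs.** For an integer $g\ge2$, call $G$ *$g$-cubical* if its girth exceeds $2g$ and there is a map $\iota:V\to\{0,1\}^k$, for some $k$, with
$$\min\{\|\iota(u)-\iota(v)\|_1,g\}=\min\{\operatorname{dist}(u,v),g\}\qquad\text{for all }u,v.$$
Every edge flips exactly one coordinate. The edges that flip coordinate $j$ form the *wall* $E_j$, which is the cut between the two *sides* $\{\iota_j=0\}$ and $\{\iota_j=1\}$. A path of length at most $g$ is a geodesic, so its edges lie in distinct walls.

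Every connected graph $G_0$ of girth greater than $2g$ has a $g$-cubical cover, its mod-2 homology cover [26]. Fix a node $a_0$. The nodes of the cover are the pairs $(a,z)$ in which $z\in\mathbb F_2^{E(G_0)}$ has boundary $a+a_0$. Join $(a,z)$ to $(a',z+\mathbf 1_{aa'})$ for each edge $aa'$, and put $\iota(a,z)=z$.

In this cover, graph distance is at least Hamming distance. Conversely, if $z+z'$ has fewer than $g$ edges, it is a forest with at most two odd-degree nodes. It is therefore a path, possibly empty, and it lifts to a path between the two nodes. This verifies the definition.

Thus $d$-regular $g$-cubical graphs exist for all $d\ge3$ and all $g$. As $g\to\infty$ they are not hyperfinite. Pieces of bounded size are forests, so at least $(d/2-1)n$ edges must be cut.

**Schedule.** Draw independent $\xi_j$ uniformly from $[-1,1]$ and define the height
$$f(v)=\sum_j\xi_j\,\iota_j(v).$$
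For positive integers $M,K$, draw $U$ uniformly from $[0,M)$ and set
$$\tau_v=1+\big\lfloor K\,((f(v)+U)\bmod M)\big\rfloor,\qquad T=MK.$$
The forward process has $y_v^{(t)}=y_v$ if $\tau_v\le T-t$, and a mask symbol otherwise.

**Denoiser.** Given the edge marginals of a distribution $\pi'$, we run $L$ layers of message passing, starting from $m^0\equiv1$:
$$m^\ell_{u\to v}(a)=\sum_{a'}\pi'(y_u=a'\mid y_v=a)\,\chi_u(a')\prod_{x\sim u,\ x\ne v}m^{\ell-1}_{x\to u}(a').$$
Here $\chi_u$ is the indicator of the label of $u$ if it has been revealed, and $\chi_u\equiv1$ otherwise. Node $v$ predicts $a$ with probability proportional to $\pi'(y_v=a)\prod_{u\sim v}m^L_{u\to v}(a)$. Undefined distributions are replaced by uniform ones.

> **Algorithm 1: Sweep**, with parameters $0<\eta\le p/2$ and $L,M,K$.
> 1. Draw $p'$ uniformly from $[p-\eta,p]$. Keep each known node with probability $p'/p$, obtaining $\Lambda'$.
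> 2. Give the denoiser the edge marginals of $\pi'=\mu(\cdot\mid y_{\Lambda'})$.
> 3. Draw the schedule $\tau$ and mask all nodes.
> 4. For $s=1,\dots,T$, reveal in parallel the nodes with $\tau_v=s$. Nodes of $\Lambda$ take their known labels. The others sample from the denoiser.

## 5 Theoretical Analysis

Our main result makes no assumption on the potentials.

**Theorem 1.** *Fix $d,q\ge2$ and $p,\varepsilon\in(0,1)$. There are a constant $g_0=g_0(d,q,p,\varepsilon)$ and parameters with*
$$L=O\!\left(\frac{d^3}{\varepsilon^2\min\{\varepsilon,p\}}\right),\qquad T=O\!\left(\frac{dL}{\varepsilon^2}\right)$$
*for which the following holds. On every $g$-cubical graph with $g\ge g_0$ and maximum degree at most $d$, and for every CRF with $q$ labels, Algorithm 1 satisfies*
$$\mathbb E\,\mathrm{KL}(\pi\,\|\,p_\theta)\le\mathbb E\,\mathcal E\le\varepsilon n\log q .$$
*The expectation is over the known labels and the random choices in steps 1 and 3.*

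The proof, in Appendix B, compares both the loss and the entropy with the Bethe entropy
$$F(\pi')=\sum_vH_{\pi'}(y_v)-\sum_{uv\in E}I_{\pi'}(y_u;y_v).$$
A local denoiser pays more than $F$ when information reaches an edge from both sides at nearly the same time. The random height increment across the edge makes this rare.

It remains to show that the true entropy is not smaller than $F$. Large girth alone gives no control of long cycles, and here we use the walls. Let $\nu_v$ be the Markov chain on the tree $B(v,L)$ whose edge marginals are those of $\pi'$.

**Theorem 2.** *Fix $d,q,L$ and $0<\eta\le p/2$, and let $\pi'$ be as in Algorithm 1. As $g\to\infty$, uniformly over CRFs on $g$-cubical graphs of maximum degree at most $d$,*
$$\mathbb E\,|H(\pi')-F(\pi')|=o(n),\qquad \mathbb E\sum_v\mathrm{KL}\big(\pi'_{B(v,L)}\,\|\,\nu_v\big)=o(n).$$

Finally, both the schedule and the global geometry matter. A $d$-regular graph is a *$\gamma$-expander* if every $S\subseteq V$ has at least $\gamma d\min\{|S|,n-|S|\}$ boundary edges.

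**Theorem 3.** *For every $\gamma\in(0,1/4]$ there is $c>0$ such that, for every sufficiently large $d$, there are $q\ge2$ and $p_0>0$ with the following property. Let $0\le p\le p_0$ and $L\ge1$, and let $G$ be $d$-regular with girth sufficiently large in terms of $\gamma,d,L$.*

*(a) If $G$ is a $\gamma$-expander, there is a CRF for which every node-wise forward process and every depth-$L$ reverse process satisfy $\mathbb E\,\mathcal E\ge cn\log q$. Both processes may depend on the CRF and on the known labels.*

*(b) For any such $G$, cubical or not, and every fixed node-independent forward process, there is a CRF for which every depth-$L$ reverse process satisfies $\mathbb E\,\mathcal E\ge cn\log q$.*

*Both statements hold for any number of diffusion steps.*

The proof is in Appendix C. Every schedule passes through a moment at which about half of the labeling is locally known. On an expander the boundary of that half is large, and the loss already paid exceeds the entropy of the whole labeling.

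## 6 Conclusion and Discussion

A constant-depth diffusion model with a fixed random schedule can express the posterior of every CRF on some graph families that are far from hyperfinite. At large degree and small label rate, it cannot do so on expanders with the same neighborhoods. Expressive power for structured prediction is therefore not determined by Weisfeiler–Lehman colors, or by any statistics of bounded neighborhoods.

**Limitations.** We do not classify the graphs that are neither cubical nor expanding. The regular cubical graphs above have size at least doubly exponential in $g$, so the result is not a practical prescription. Theorem 1 concerns representation: it needs $p>0$ and exact edge marginals, which may be hard to compute or learn. Its error is small per node, which does not imply small total variation. Theorem 3 bounds the variational loss, which can exceed the divergence of the generated labels.

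## References

[1] H. Jang, S. Park, S. Mo, S. Ahn. Diffusion probabilistic models for structured node classification. arXiv:2302.10506.

[2] J. Ho, A. Jain, P. Abbeel. Denoising diffusion probabilistic models. NeurIPS, 2020.

[3] J. Lafferty, A. McCallum, F. Pereira. Conditional random fields. ICML, 2001.

[4] M. Qu, Y. Bengio, J. Tang. GMNN: Graph Markov neural networks. ICML, 2019.

[5] M. Qu, H. Cai, J. Tang. Neural structured prediction for inductive node classification. ICLR, 2022.

[6] K. Xu, W. Hu, J. Leskovec, S. Jegelka. How powerful are graph neural networks? ICLR, 2019.

[7] F. Hu, G. Liu, Y. F. Zhang, X. Gao. Local diffusion models and phases of data distributions. arXiv:2508.06614.

[8] G. Gottwald, S. Liu, Y. Marzouk, S. Reich, X. Tong. Localized diffusion models. arXiv:2505.04417.

[9] W. Xi. When do local score models extrapolate across size? arXiv:2606.09705.

[10] A. El Alaoui, A. Montanari. On the computational tractability of statistical estimation on amenable graphs. arXiv:1904.03313.

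[11] D. Ghio, Y. Dandi, F. Krzakala, L. Zdeborová. Sampling with flows, diffusion, and autoregressive neural networks from a spin-glass perspective. PNAS, 2024.

[12] Point-to-set correlations and masked diffusions. arXiv:2612.06473.

[13] S. Mei, Y. Wu. Deep networks as denoising algorithms. arXiv:2309.11420.

[14] J. Austin, D. Johnson, J. Ho, D. Tarlow, R. van den Berg. Structured denoising diffusion models in discrete state-spaces. NeurIPS, 2021.

[15] S. Sahoo, A. Gokaslan, C. De Sa, V. Kuleshov. Diffusion models with learned adaptive noise. NeurIPS, 2024.

[16] S. Kudekar, T. Richardson, R. Urbanke. Threshold saturation via spatial coupling. IEEE Trans. Inf. Theory, 2011.

[17] S. H. Hassani, N. Macris, R. Urbanke. Threshold saturation in spatially coupled constraint satisfaction problems. J. Stat. Phys., 2013.

[18] V. Aref, N. Macris, M. Vuffray. Approaching the rate-distortion limit with spatial coupling, belief propagation, and decimation. IEEE Trans. Inf. Theory, 2015.

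[19] A. Montanari, F. Ricci-Tersenghi, G. Semerjian. Solving constraint satisfaction problems through belief propagation-guided decimation. Allerton, 2007.

[20] T. Austin, M. Podder. Gibbs measures over locally tree-like graphs and percolative entropy over infinite regular trees. arXiv:1705.03589.

[21] R. Briceño. Kieffer–Pinsker type formulas for Gibbs measures on sofic groups. arXiv:2108.06053.

[22] A. Coja-Oghlan, W. Perkins. Bethe states of random factor graphs. Comm. Math. Phys., 2019.

[23] A. Montanari. Estimating random variables from random sparse observations. Eur. Trans. Telecommun., 2008.

[24] T. Austin, P. Burton. Uniform mixing and completely positive sofic entropy. J. Anal. Math., 2019.

[25] J. Massey, P. Massey. Conservation of mutual and directed information. ISIT, 2005.

[26] G. Arzhantseva, E. Guentner, J. Špakula. Coarse non-amenability and coarse embeddings. Geom. Funct. Anal., 2012.

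[27] R. M. Tanner. A recursive approach to low complexity codes. IEEE Trans. Inf. Theory, 1981.

[28] V. Zyablov, M. Pinsker. List concatenated decoding. Probl. Peredachi Inf., 1981.

[29] B. Bollobás. A probabilistic proof of an asymptotic formula for the number of labelled regular graphs. European J. Combin., 1980.

[30] B. Bollobás. The isoperimetric number of random regular graphs. European J. Combin., 1988.

## A The Best Loss at a Given Depth

We repeatedly use the following identity. If $W$ and $O$ are independent given $(X,P)$, then expanding $I(X,O;W\mid P)$ in two ways gives
$$I(X;W\mid P)-I(X;W\mid P,O)=I(O;W\mid P)\ge0.\tag{1}$$

**Lemma 1.** *For a fixed node-wise forward process, the least excess loss at depth $L$ is $\sum_v\mathcal U_v-H(\pi)$, where*
$$\mathcal U_v=\sum_{t=1}^T I\big(y_v;y_v^{(t-1)}\mid y^{(t)}_{B(v,L)}\big)\in[0,b].$$

*Proof.* Let $r_{v,t}$ be the law of $y_v^{(t-1)}$ given $(y_v,y_v^{(t)})$. Given $y$, the forward path has law $\prod_{v,t}r_{v,t}$. Hence
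$$-\mathbb E\mathcal L_{\rm VLB}=\sum_{v,t}\mathbb E\,\mathrm{KL}(r_{v,t}\,\|\,p_{\theta,v,t}).$$
Each term is minimized by the conditional law of $y_v^{(t-1)}$ given $y^{(t)}_{B(v,L)}$, and the minimum is the stated mutual information. By (1), $\mathcal U_v\le\sum_tI(y_v;y_v^{(t-1)}\mid y_v^{(t)})=H(y_v)$. ∎

## B Analysis of the Sweep

### B.1 Preliminaries

Inside entropies and mutual informations, a set of nodes stands for its labels. These quantities are computed under $\pi'$ unless another law is indicated. The notation $o(n)$ refers to $g\to\infty$ with the other parameters fixed, uniformly over graphs and CRFs.

If every path from $S$ to $P$ meets $Z$, then $y_S$ and $y_P$ are independent given $y_Z$. This Markov property follows from the factorization, even when potentials vanish. It implies
$$I(S;P)\le I(S;Z)\le b|Z|.\tag{2}$$

**Lemma 2 (pinning).** *Let $Z$ be a random set of nodes, independent of $(p',\Lambda',y)$. Let $S_i$ be fixed sets of size at most $s$, with each node in at most $s'$ of them. Then*
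$$\mathbb E\sum_iI(S_i;Z)\le s'(2/p)^{s-1}\,b\,\mathbb E|Z|/\eta .$$

*Proof.* Fix $Z$. At a given rate $p'$, let $\phi(p')=\mathbb E H_\mu(Z\mid\Lambda')$. Differentiating in each inclusion probability gives
$$-\phi'(p')=\sum_v\mathbb E I_\mu(v;Z\mid\Lambda'\setminus v)\ge\sum_v\mathbb E I_\mu(v;Z\mid\Lambda').$$
Since $0\le\phi\le b|Z|$, averaging over $p'$ proves the claim for singletons.

For a set $\{v_1,\dots,v_s\}$, the chain rule gives terms $I_\mu(v_j;Z\mid\Lambda'\cup\{v_1,\dots,v_{j-1}\})$. The conditioning set has the law of $\Lambda'$ conditioned on an event of probability at least $(p/2)^{s-1}$. So each term has expectation at most $(2/p)^{s-1}\mathbb E I_\mu(v_j;Z\mid\Lambda')$. ∎

For $N\ge1$, take a uniformly random translate of $N\mathbb Z$. Let $Z_N$ consist of the endpoints of the edges whose closed height interval meets it. Then $\mathbb E|Z_N|\le|E|/N$, and $Z_N$ meets every path along which the height drops by at least $N$. By (2) and Lemma 2,
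$$\mathbb E\sum_vI\big(v;\{x:f(x)\le f(v)-N\}\big)\le\frac{b|E|}{N\eta}.\tag{3}$$

### B.2 Proof of Theorem 1

The proof has two parts. The global part is Theorem 2, proved in B.3 and B.4. The local part is the following lemma, proved in B.5. Define
$$D_v(\ell)=H_{\nu_v}\big(v\mid\{x\in B(v,\ell):f(x)<f(v)\}\big),$$
$$\rho_v=I_{\nu_v}\big(v;\{x\in B(v,L):f(x)\le f(v)-N\}\big).$$

**Lemma 3.** *If $g\ge2L$, then for every $\pi'$, with expectation over $f$ only,*
$$\mathbb E\sum_vD_v(L)\le F(\pi')+\frac{Nb|E|}{L}+d\,\mathbb E\sum_v\rho_v .$$

*Proof of Theorem 1.* Let $P_v=\{x\in B(v,L):\tau_x<\tau_v\}$. Message passing is exact on a tree, so the denoiser computes $\nu_v(y_v\mid y_{P_v})$. Known nodes cost nothing. The loss is therefore at most $\sum_v-\log\nu_v(y_v\mid y_{P_v})$.

Put $k_v=\mathrm{KL}(\pi'_{B(v,L)}\|\nu_v)$. Under $\pi'$, the $v$-th term has mean at most $H(v\mid P_v)+k_v$, by the chain rule for KL divergence.

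Theorem 2 gives $\mathbb E\sum_vk_v=o(n)$. Balls have bounded size, so Pinsker's inequality and the uniform continuity of entropy let us exchange $\pi'$ and $\nu_v$ in entropies of subsets of $B(v,L)$. The total expected error is $o(n)$. Thus the expected loss is at most $\mathbb E\sum_vH_{\nu_v}(v\mid P_v)+o(n)$. Likewise, (3) gives $\mathbb E\sum_v\rho_v\le b|E|/(N\eta)+o(n)$.

Next we account for rounding in the schedule. Except with probability $L/M$, the residue $(f(v)+U)\bmod M$ is at least $L$. In that case $P_v$ contains every $x\in B(v,L)$ with $f(x)<f(v)-1/K$. The height increments in the ball are independent. Shifting the increments on the edges at $v$ by $1/K$ changes their law by at most $d/(2K)$ in total variation. Hence
$$\mathbb E H_{\nu_v}(v\mid P_v)\le\mathbb E D_v(L)+b\Big(\frac LM+\frac d{2K}\Big).$$

Finally, $\mathbb E F(\pi')\le\mathbb E H(\pi')+o(n)\le\mathbb E H(\pi)+\eta bn+o(n)$. Apply Lemma 3 with $N=\sqrt{dL/\eta}$ and use $|E|\le dn/2$:
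$$\frac{\mathbb E\,\mathcal E}{bn}\le\eta+\sqrt{\frac{d^3}{\eta L}}+\frac LM+\frac d{2K}+o(1).$$
Choose $\eta=\min\{p/2,\varepsilon/5\}$, $L=\lceil25d^3/(\varepsilon^2\eta)\rceil$, $M=\lceil5L/\varepsilon\rceil$ and $K=\lceil3d/\varepsilon\rceil$. For large $g$, each of the five terms is at most $\varepsilon/5$. ∎

### B.3 Information arrives from nearby

We use an auxiliary sweep that conditions on its entire past. Fix $R\ge0$. For each edge $e$, choose an endpoint $o(e)$, and let $S_e$ be the set of nodes within distance $R$ of an endpoint of $e$. Put $r=\lfloor g/4\rfloor$ and, in this subsection, $N=r^{1/3}$.

Reveal $S_e$ at time $t_e=f(o(e))+\zeta_e$, where the $\zeta_e$ are independent exponential variables of mean $N^2$. For an edge $w$ and a node set $S$, define
$$P_w=\bigcup_{e:\,t_e<t_w}S_e,\qquad c(S,w)=I(S;S_w\mid P_w).$$
The function $c$ is nonnegative and increasing in $S$. The chain rule gives
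$$\sum_wc(S,w)=H(S),\qquad\sum_wc(S_w,w)=H(V).\tag{4}$$
Call $e$ and $w$ *near* if $\operatorname{dist}(o(e),o(w))<r$, and *far* otherwise. Let
$$\Phi_e=\sum_{w\text{ far from }e}c(S_e,w).$$

**Lemma 4.** $\mathbb E\sum_e\Phi_e=o(n)$.

*Proof.* The constants $C$ below depend only on $d,R,p$. Call the pair $(e,w)$ *early* if $t_w<f(o(e))$, and *late* otherwise.

*Early pairs.* For fixed $e$, all early terms sum to $I(S_e;Q_e)$, where $Q_e$ is the set revealed before time $f(o(e))$. Let
$$Z=Z_N\cup\bigcup\{S_w:\zeta_w\le N+2R+2\}.$$
Then $\mathbb E|Z|\le C|E|/N$.

Heights on $S_w$ are within $R+1$ of $f(o(w))$. So if $(e,w)$ is early, either $S_w\subseteq Z$, or all of $S_w$ lies at least $N$ below all of $S_e$. In both cases $Z$ meets every path from $S_e$ to $S_w$. By (2) and Lemma 2, early pairs contribute at most $Cb|E|/(N\eta)$ in expectation.

*Late pairs.* Fix $\pi'$, a wall $E_j$ and one of its sides. Let $\mathcal A$ be the set of edges $e$ with $o(e)$ on that side, and let $\mathcal B$ be the remaining edges. Write $S_{\mathcal A}$ and $S_{\mathcal B}$ for the corresponding unions. We claim that
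$$\mathbb E\sum_{\substack{e\in\mathcal A,\ w\in\mathcal B\\(e,w)\text{ late}}}c(S_e,w)\le\frac{N^2}2\,I(S_{\mathcal A};S_{\mathcal B}).\tag{5}$$

Condition on $\xi_i$ for $i\ne j$ and on $\zeta_w$ for $w\in\mathcal B$. Subtracting $\xi_j$ from all heights if necessary, we may assume that the heights on the chosen side do not depend on $\xi_j$. For $w\in\mathcal B$, the time $t_w$ then has density at most $1/2$ and is independent of the times in $\mathcal A$. The order within $\mathcal B$ is fixed.

Let $P'_w$ be the union of the sets of $\mathcal B$ revealed before $w$. Let $A(t)$ be the union of the sets of $\mathcal A$ revealed before time $t$. Define
$$\phi_w(t)=\mathbb E\,H\big(S_w\mid P'_w\cup A(t)\big).$$
After time $f(o(e))$, an unrevealed $S_e$ is revealed at rate $N^{-2}$. Hence, for almost every $t$,
$$-\phi_w'(t)=N^{-2}\sum_{e\in\mathcal A:\ f(o(e))\le t}\mathbb E\,I\big(S_e;S_w\mid P'_w\cup A(t)\big),$$
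where sets already revealed contribute zero.

Integrating against the density of $t_w$ bounds the contribution of $w$ to (5) by
$$\frac{N^2}2\big(\phi_w(-\infty)-\phi_w(\infty)\big)=\frac{N^2}2\,I(S_w;S_{\mathcal A}\mid P'_w).$$
Summing over $w$ with the chain rule proves (5).

The set $\bigcup_{e\in E_j}S_e$ meets every path from $S_{\mathcal A}$ to $S_{\mathcal B}$. So $I(S_{\mathcal A};S_{\mathcal B})\le Cb|E_j|$ by (2). For a far pair, at least $r$ walls separate $o(e)$ from $o(w)$. Summing (5) over all walls and both sides therefore bounds the contribution of late far pairs by $Cb|E|N^2/r$.

Both contributions are $O(r^{-1/3}n)$. ∎

### B.4 Proof of Theorem 2

An edge $w$ is near at most one edge of any given wall. Otherwise two edges of that wall would lie on a path of length at most $2r\le g$. Together with Lemma 4, this makes the neighborhoods of the edges of a wall almost jointly independent.

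**Lemma 5 (additivity).** *Fix a wall $E_j$ and sets $C_e\subseteq S_e$ for $e\in E_j$. Put $C=\bigcup_eC_e$ and $\Phi^j=\sum_{e\in E_j}\Phi_e$. Then*
$$H(C)\ge\sum_{e\in E_j}H(C_e)-\Phi^j,\tag{6}$$
$$\sum_{e\in E_j}\ \sum_{w\text{ near }e}\big[c(C,w)-c(C_e,w)\big]\le\Phi^j.\tag{7}$$

*Proof.* Each $w$ occurs at most once in the double sum. By (4), monotonicity and subadditivity,
$$\sum_eH(C_e)-\Phi^j\le\sum_e\sum_{w\text{ near }e}c(C_e,w)\le\sum_e\sum_{w\text{ near }e}c(C,w)\le H(C)\le\sum_eH(C_e).$$
Both claims follow. ∎

*Proof of Theorem 2.* We prove the two assertions with different values of $R$.

*Local marginals.* Take $R=2L$. Fix a wall and one of its sides. Write each edge of the wall as $e=u_ev_e$, with $u_e$ on that side. Deleting $e$ splits the tree $S_e$ into parts $A_e\ni u_e$ and $B_e\ni v_e$. For large $g$, these parts lie on opposite sides of the wall.

The set $\partial=\{u_e:e\in E_j\}$ separates the two sides. The Markov property gives
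$$H\Big(\bigcup_eA_e\Big)+H\Big(\bigcup_e(B_e\cup\{u_e\})\Big)=H\Big(\bigcup_eS_e\Big)+H(\partial).$$
Apply (6) to both terms on the left and subadditivity to both terms on the right. This yields
$$\sum_{e\in E_j}I(A_e;B_e\mid u_e)\le2\Phi^j.\tag{8}$$

List the nodes of $B(v,L)$ in breadth-first order. Then
$$\mathrm{KL}(\pi'_{B(v,L)}\|\nu_v)=\sum_{x\ne v}I\big(x;\text{earlier nodes}\mid\operatorname{parent}(x)\big).$$
Each summand is at most the term of (8) for the edge from $\operatorname{parent}(x)$ to $x$. Each edge lies in boundedly many balls. Summing (8) over walls and sides and using Lemma 4 proves the second assertion.

*Entropy.* Take $R=0$, so that $S_e=e$. By (4),
$$F(\pi')-H(V)=\sum_w\Big[\sum_{e\ne w}c(e,w)-\sum_v(\deg v-1)\,c(v,w)\Big].\tag{9}$$
The edges near $w$ lie in a tree around $w$. For such an edge $e\ne w$, let $u(e,w)$ be its endpoint closer to $w$. A node $v$ equals $u(e,w)$ for at most $\deg v-1$ edges $e$. Equality holds if all edges at $v$ are near $w$. Therefore (9) is at most
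$$\sum_e\Phi_e+\sum_e\ \sum_{w\text{ near }e,\ w\ne e}\big[c(e,w)-c(u(e,w),w)\big].$$

Let $e\in E_j$, and let $\partial$ be the set of endpoints of $E_j$ on the side of $u(e,w)$. The edge $w$ lies on that side as well. So $\partial$ separates $w$ from the other endpoint of $e$, and
$$c(e,w)\le c(\partial\cup e,w)=c(\partial,w).$$
Apply (7) to both sides of each wall, with $C_e$ the endpoint of $e$ on that side. This bounds (9) above by $3\sum_e\Phi_e$.

For the lower bound, use $c(e,w)\ge c(u(e,w),w)$ for near edges. This cancels the terms of all nodes whose edges are all near $w$. Any other node $v$ lies on a far edge $e$, and $c(v,w)\le c(e,w)$. So (9) is at least $-2d\sum_e\Phi_e$. Lemma 4 completes the proof. ∎

### B.5 Proof of Lemma 3

All information quantities here refer to the tree Markov chains $\nu_v$. They agree on common subtrees.

For an ordered edge $(v,u)$, let $A_i$ be the set of nodes within distance $i$ of $v$ on the side of $v$. Define $B_j$ in the same way for $u$. Write $S^{<t}=\{x\in S:f(x)<t\}$, and put
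$$J_{vu}(i,j)=\sum_{w\in B_j}I\big(v;w\mid(A_i\cup B_j)^{<f(w)}\big).$$
This is the information about $v$ delivered by the side of $u$.

Since $A_\ell\cup B_{\ell-1}=B(v,\ell)$, the chain rule gives
$$H(v)=D_v(\ell)+\sum_{u\sim v}J_{vu}(\ell,\ell-1).\tag{10}$$
We also have
$$J_{vu}(\ell-1,\ell-1)+J_{uv}(\ell-1,\ell-1)=I(u;v).\tag{11}$$
To see this, expand each term of $H(u)+H(v)-H(u,v)$ along the height order of $A_{\ell-1}\cup B_{\ell-1}$. For $w$ on the side of $u$, the Markov property gives $I(u,v;w\mid\text{past})=I(u;w\mid\text{past})$. What remains is $I(v;w\mid\text{past})$. The other side is symmetric.

Combining (10) and (11), and summing over ordered edges,
$$\sum_vD_v(\ell)=F(\pi')+\sum_{(v,u)}\big[J_{vu}(\ell-1,\ell-1)-J_{vu}(\ell,\ell-1)\big].\tag{12}$$

Fix $(v,u)$ and normalize $f(v)=0$. By (1), the bracket equals $\sum_{w\in B_{\ell-1}}\delta_w(f(w))$, where
$$\delta_w(t)=I\big(w;A_\ell^{<t}\mid A_{\ell-1}^{<t}\cup B_{\ell-1}^{<f(w)}\big).$$
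We distinguish three ranges of $f(w)$.

- If $f(w)>0$, the conditioning includes $v$, so the term vanishes.
- If $f(w)\le-N$, bound the term by the corresponding term of $J_{vu}(\ell-1,\ell-1)$. By the chain rule, these terms sum to at most $\rho_v$.
- For the remaining range, condition on all height increments except that of $uv$. The heights in $A_\ell$ and the order within $B_{\ell-1}$ are then fixed, while each $f(w)$ has density at most $1/2$.

The conditional expectation of the last contribution is thus at most
$$\frac12\int_{-N}^0\sum_w\delta_w(t)\,dt=\frac12\int_{-N}^0I\big(B_{\ell-1};A_\ell^{<t}\mid A_{\ell-1}^{<t}\big)\,dt=\frac12\int_{-N}^0I\big(u;A_\ell^{<t}\mid A_{\ell-1}^{<t}\big)\,dt .$$
The first equality is the chain rule and the second is the Markov property.

For each $t$, the last integrand sums over $\ell=1,\dots,L$ to at most $H(u)\le b$. The expected bracket in (12), averaged over $\ell$, is therefore at most $\mathbb E\rho_v+Nb/(2L)$. There are $2|E|$ ordered edges, and $D_v(L)\le D_v(\ell)$ for every $\ell\le L$. This proves the lemma. ∎

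## C Proof of Theorem 3

Put $\beta=(\gamma/200)^2$ and $\delta=\beta/40$, and let $d$ be large in terms of $\delta$. In this appendix, $o(\cdot)$ refers to girth tending to infinity, uniformly over forward processes.

### C.1 The random field

We use a random Tanner code [27]. Let $m=\lfloor(1/2-\delta)d\rfloor$. Each node $v$ has a matrix in $\mathbb F_2^{m\times d}$ whose columns are indexed by its edges. Let $C_v$ be the kernel of this matrix.

A *level set* is a set
$$\Gamma=\Big\{z\in\mathbb F_2^d:\prod_e\omega_e(z_e)\ge2^{-j}\Big\},\qquad j\in\{0,\dots,d\},$$
where the weights are multiples of $1/d$ in $[0,1]$ and $\omega_e(0)+\omega_e(1)\le1+2/d$. It has at most $2^{j+3}$ elements. With $k=\lceil\delta d\rceil$, call a matrix *good* if:

1. every nontrivial combination of its rows has weight at least two;
2. every level set contains at most $2^{(j-m)_++2k+3}$ vectors of its kernel.

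For large $d$, a uniform matrix is good with probability at least $1/2$. The first property fails with probability at most $(d+1)2^{m-d}$.

For the second property we follow [28]. Split each level set into at most $2^{(j-m)_++k+3}$ pieces of size at most $2^{m-k}$. A given piece contains $k$ linearly independent kernel vectors with probability at most $2^{-k^2}$. There are only $2^{O(d\log d)}$ pieces in all. So, with probability tending to one, each piece has at most $2^k$ kernel vectors.

Choose the matrices independently and uniformly among the good ones. Put $q=2^{d-m}$, so that $d/2\le b\le d$. Identify each $C_v$ with $[q]$ by an independent uniform bijection. The CRF $\mu$ is uniform on the labelings in which the two ends of every edge $e$ agree on its bit, which we call $s_e$.

**Lemma 6.** *Let $p\le2^{-d}$, $S\subseteq V$ and $R\ge1$. Except with probability $(d+1)|S|2^{d|S|-R}$ over the matrices and $\Lambda$, the law of $y_S$ under $\pi$ is unchanged by deleting all nodes at distance more than $R$ from $S$, together with their constraints and known labels.*

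*Proof.* For $x\notin\Lambda$, let $W_x$ be the row space at $x$. For $x\in\Lambda$, let $W_x$ be the space of all vectors on the edges at $x$. Then $\pi$ is uniform on a coset of $(\sum_xW_x)^\perp\subseteq\mathbb F_2^E$. The constraints on $y_S$ are the sums $\sum_xz_x$, with $z_x\in W_x$, that are supported on edges touching $S$.

Split $\{x:z_x\ne0\}$ into connected components. They touch disjoint sets of edges, so each component gives such a constraint by itself. A component with nonzero sum has a node within distance one of $S$. It suffices to exclude such components $X$ of size $j>R$.

Fix $X$ and $\Lambda$. There are at most $2^{mj}$ choices of nontrivial row combinations at the nodes of $X\setminus\Lambda$. For uniform matrices, each choice gives independent uniform vectors $z_x$. Their sum must vanish on the edges that touch $X$ but touch neither $X\cap\Lambda$ nor $S$. There are at least $dj/2-d|X\cap\Lambda|-d|S|$ such edges.

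Conditioning on goodness costs a factor $2^j$, and $\mathbb E\,2^{d|X\cap\Lambda|}\le2^j$. So the probability for $X$ is at most $2^{d|S|}(4\cdot2^{-\delta d})^j$.

There are at most $(d+1)|S|(3d)^j$ choices of $X$. For large $d$ we have $12d\,2^{-\delta d}\le1/2$, and summing over $j>R$ proves the lemma. ∎

**Lemma 7.** *There is $p_0>0$ such that, for $p\le p_0$, the following hold with probability at least $3/4-o(1)$.*

*(i) For all but $o(n)$ nodes $v$, the law $\pi_{B(v,L)}$ is a tree Markov chain. All but $o(n^2)$ pairs of balls of radius $L$ are independent under $\pi$.*

*(ii) $F(\pi)\ge-\delta dn$ and $\sum_eH_\pi(s_e)\ge(1-\delta)|E|$.*

*(iii) $H(\pi)\le2\delta dn$.*

*Moreover, $\mathbb E H(\pi)\le2\delta dn$.*

*Proof.* For (i), apply Lemma 6 to one ball and to two distant balls, let $R\to\infty$ slowly, and use Markov's inequality. On a tree, $y_u$ and $y_v$ are independent given $s_{uv}$. So we also get $I_\pi(y_u;y_v)\le1$ for all but $o(n)$ edges.

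For (ii), goodness implies that every coordinate is unbiased in every $C_x$. By induction from the leaves, $y_v$ is uniform on $C_v$ in a tree without known labels. Choose a constant $R$ for which Lemma 6 fails for $S=\{v\}$ with probability at most $\delta/8$. Then choose $p_0\le2^{-d}$ so that $B(v,R)$ meets $\Lambda$ with probability at most $\delta/8$.

With probability at least $3/4$, all but $\delta n$ nodes then have uniform labels. This gives the bound on $\sum_eH_\pi(s_e)$. It also gives
$$F(\pi)\ge(1-\delta)dn/2-|E|-o(n)\ge-\delta dn.$$

For (iii), at most $2^{d|X|/2}$ vectors in $\mathbb F_2^E$ have a support that touches exactly the node set $X$. Each is a solution with probability at most $2^{(1-m)|X|}$. The expected number of solutions is thus at most
$$(1+2^{1+d/2-m})^n\le2^{(\delta d+3)n}.$$
Markov's inequality gives (iii), and Jensen's inequality gives the last claim. ∎

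### C.2 The barrier on expanders

**Lemma 8.** *If $G$ is a $\gamma$-expander of sufficiently large girth and $\pi$ satisfies (i) and (ii), then $\sum_v\mathcal U_v\ge14\delta dn$ for every node-wise forward process.*

*Proof.* List the variables $y_x^{(t)}$ by decreasing $t$, breaking ties by a fixed order on the nodes. We stop the list at a point chosen below. Let $Y_v$ be the listed variables in $B(v,L)$. For $e=uv$, let $Y_e$ be those in $A_{L-1}\cup B_{L-1}$, in the notation of B.5.

As the list grows, $\sum_eH(s_e\mid Y_e)$ decreases from at least $(1-\delta)|E|$ to zero, in steps bounded in terms of $d$ and $L$. Stop when it equals $|E|/2+o(n)$.

*Step 1: the loss already paid.* Expand $I(y_v;Y_v)$ along the list. By (1), the terms from the variables at $v$ sum to at most $\mathcal U_v$. Define $J_{vu}(i,j)$ as in B.5, using the listed variables in place of the labels. Then
$$\mathcal U_v\ge I(y_v;Y_v)-\sum_{u\sim v}J_{vu}(L,L-1).$$

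Suppose that the balls around $u$ and $v$ are Markov. Then $J_{vu}(L,L-1)\le J_{vu}(L-1,L-1)$ by (1). The proof of (11) gives
$$J_{vu}(L-1,L-1)+J_{uv}(L-1,L-1)=I(y_u;y_v)-I(y_u;y_v\mid Y_e).$$
Also $I(y_u;y_v\mid Y_e)\ge H(s_e\mid Y_e)$, because each label determines $s_e$. The other edges contribute $o(n)$, since every term is at most $b$. Hence
$$\sum_v\mathcal U_v\ge F(\pi)-\sum_vH(y_v\mid Y_v)+\sum_eH(s_e\mid Y_e)-o(n).\tag{13}$$

*Step 2: the remaining entropy.* Define the random variables
$$a_e=-\log\Pr(s_e\mid Y_e),\qquad\sigma_v=\sum_{e\ni v}a_e,\qquad\Delta=\sum_v\min\{\sigma_v,|d-\sigma_v|\}.$$
Round the posterior probabilities of the bits at $v$ up to multiples of $1/d$. These weights are functions of $Y_v$.

If $\sigma_v\le d$, the true word $y_v$ lies in the level set with these weights and $j=\lceil\sigma_v\rceil$. We describe it by $j$ and its index among the words of $C_v$ in that set. If $\sigma_v>d$, we use a special symbol and $d-m$ bits. Goodness therefore gives, for large $d$,
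$$H(y_v\mid Y_v)\le\mathbb E\big(\min\{\sigma_v,d\}-d/2\big)_++4\delta d .$$
For every $\sigma\ge0$,
$$\sigma/2-(\min\{\sigma,d\}-d/2)_+=\tfrac12\min\{\sigma,|d-\sigma|\}.$$
Since $\sum_eH(s_e\mid Y_e)=\frac12\mathbb E\sum_v\sigma_v$, inequality (13) and property (ii) yield
$$\sum_v\mathcal U_v\ge\tfrac12\mathbb E\Delta-5\delta dn-o(n).\tag{14}$$

*Step 3: expansion forces $\mathbb E\Delta>\beta dn$.* Suppose that $\mathbb E\Delta\le\beta dn$. Let $V_+=\{v:\sigma_v>d/2\}$, and let $\partial V_+$ be its edge boundary.

Let $\kappa_e$ be the entropy of the posterior of $s_e$ at the observed value of $Y_e$. It is the binary entropy of $2^{-a_e}$, so $\kappa_e\le\min\{1,2\sqrt{a_e}\}$. Also $\mathbb E\kappa_e=\mathbb Ea_e$. The $a_e$ on edges touching $V\setminus V_+$ sum to at most $\Delta$. Using Cauchy–Schwarz on those edges, we obtain pointwise
$$\sum_ea_e\ge\frac{d|V_+|-\Delta}2,\qquad\sum_e\kappa_e\le\frac{d|V_+|-|\partial V_+|}2+2\sqrt{|E|\Delta}.\tag{15}$$
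Taking expectations and comparing the two bounds,
$$\mathbb E|\partial V_+|\le\mathbb E\Delta+4\sqrt{|E|\,\mathbb E\Delta}\le4\sqrt\beta\,dn=\gamma dn/50.\tag{16}$$

We now show that $V_+$ is often balanced.

- The first bound in (15) gives $\mathbb E|V_+|\le(1/2+\beta+o(1))n$. So $|V_+|\le3n/4$ with probability at least $0.3$.
- By Markov's inequality, $\Delta\le10\beta dn$ with probability at least $0.9$.
- By (i), all but $o(n^2)$ pairs of the $\kappa_e$ are independent. So $\sum_e\kappa_e\ge0.49|E|$ with probability $1-o(1)$.

On the last two events, the second bound in (15) gives $|V_+|/n\ge0.49-2\sqrt{20\beta}\ge1/4$. Thus $n/4\le|V_+|\le3n/4$ with probability at least $0.19$. Expansion gives $\mathbb E|\partial V_+|\ge\gamma dn/25$, contradicting (16).

Since $\beta/2=20\delta$, the lemma now follows from (14). ∎

### C.3 Completion of the proof

*Part (a).* For large girth, the properties in Lemma 7 hold with probability at least $1/2$. Fix a CRF for which they hold with probability at least $1/2$ over the known labels. On that event, Lemmas 1 and 8 give $\mathcal E\ge12\delta dn$ simultaneously for all forward and reverse processes. Since $\mathcal E\ge0$ always, $\mathbb E\,\mathcal E\ge6\delta dn$.

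*Part (b).* For large $d$ there are $d$-regular $1/4$-expanders of arbitrarily large girth. Indeed, a random $d$-regular graph exceeds any fixed girth with probability bounded away from zero [29], and it is a $1/4$-expander with probability tending to one [30]. On these graphs, Lemmas 7 and 8 give $\mathbb E\sum_v\mathcal U_v\ge7\delta dn$, where the expectation includes the random CRF.

Now fix a node-independent forward process. Then $\mathcal U_v\in[0,b]$ is one fixed function of $\pi_{B(v,L)}$. The random posterior $\pi$ is distributed as the uniform law on $(\sum_xW_x)^\perp$, relabeled by independent uniform bijections. This holds because translation by the true labeling can be absorbed into the bijections.

By Lemma 6, outside an event of probability $o(1)$, the law $\pi_{B(v,L)}$ is therefore determined by independent, identically distributed data on a ball that is a $d$-regular tree. Hence $\mathbb E\,\mathcal U_v$ has the same value, up to $o(1)$, on all $d$-regular graphs of large girth.

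It follows that $\mathbb E\sum_v\mathcal U_v\ge6\delta dn$ on $G$, while $\mathbb EH(\pi)\le2\delta dn$. By Lemma 1, some CRF has $\mathbb E\,\mathcal E\ge4\delta dn$ for every depth-$L$ reverse process.

Since $\log q\le d$, both parts hold with $c=4\delta$. ∎
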